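\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A One-Step Proof of the Optimality of Whittle Index Policy for Dynamic Intrusion Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network has $N$ components that become abnormal at random, and only $K$ of them can be probed and repaired in each slot. Liu and Zhao showed that, for identical components, Whittle index policy minimizes the expected cost over every finite horizon, and is therefore optimal under the strong average-reward criterion. We give a shorter proof. It rests on one inequality: making a component one slot older raises the optimal cost by at least zero and by at most the unit cost times the probability that the component is healthy. The inequality passes through a single step of dynamic programming, and one exchange then proves the theorem. To keep the paper self-contained, we also derive indexability and the closed-form index. This derivation does not need the concavity condition used by Liu and Zhao.
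\end{abstract}

\section{Introduction}
An intrusion detection system that cannot watch a whole network at once has to decide where to look. A compromised component does damage until it is found, and a probe spent on one component is denied to another. Liu and Zhao~\cite{LZ} modeled this choice as a Restless Multi-Armed Bandit (RMAB) in which attacks may be arbitrarily correlated in time and each probe restarts the evolution of the probed component. Their main theorem says that, in a homogeneous network, Whittle index policy~\cite{Whittle} is exactly optimal for every network size and every horizon.

In this paper, we give a simpler proof of that theorem. The natural state of a component is its \emph{age}, and the policy probes the oldest components. Its optimality is easy once the optimal cost is known to increase with age. The obstacle is that the dynamics are not monotone. An older component is more likely to be found abnormal, and a repaired component restarts from a \emph{better} state than one found healthy. We handle this by proving monotonicity together with a matching upper bound, in one induction.

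\subsection{Main Results}
Let $p(a)$ be the probability that a component of age $a$ is abnormal, and let the cost per abnormal slot be $1$. First, we show that one extra slot of age, at age $a$, changes the optimal finite-horizon cost by an amount in $[0,1-p(a)]$ (Lemma~\ref{lem:key}). Second, we deduce the optimality theorem \cite[Theorem~3]{LZ} by one exchange (Theorem~\ref{thm:opt}). These two steps form the whole optimality argument. They use no stopping times and do not follow any policy beyond the current slot.

Third, to identify the optimal policy as Whittle's, we prove indexability and the index formula \cite[Theorems~1 and~2]{LZ} together (Theorem~\ref{thm:index}). Both follow from the monotonicity of one ratio, which holds for every nondecreasing $p$. The only result used without proof is finite-horizon dynamic programming.

\subsection{Related Work}
The closest work is~\cite{LZ}, to which the model, the index formula and the optimality theorem are due. So is the plan of combining monotonicity with an exchange. The difference lies in the proof of monotonicity, which is the hard step there \cite[Lemma~4]{LZ}. Liu and Zhao study the value of the index policy itself. They expand it up to two successive probing times of a tagged component, use the queue structure of the policy to separate that component from the rest, and set aside the cases in which the horizon ends first. Their inequality~(28) corresponds to the case $a=0$ of our upper bound. Stating the bound at every age, and for the optimal value, makes all of this machinery unnecessary. Liu, Weber and Zhao~\cite{LWZ} announce in their abstract a closed-form index and optimality for identical arms in a class of reset processes. We have not been able to compare with their proofs.

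Propagating inequalities through value iteration is a standard method; see Koole~\cite{Koole}. A bound of one unit on a difference of values is also the key to the optimality of myopic sensing in Ahmad \emph{et al.}~\cite[Lemma~3]{Ahmad}, where it is proved by coupling. Ganesaraman and Kulkarni~\cite{GK} carry monotonicity and a constant upper bound through one induction in a block replacement model.

In age-of-information scheduling, serving the oldest source first is shown to be optimal by coupling~\cite{SUK}, and Tripathi and Modiano~\cite{TM} compute the Whittle index for nondecreasing age costs. In those models the age after a successful update does not improve with the age before it, so the obstacle above does not arise. Our index computation is in the spirit of~\cite{TM} and of the marginal-ratio methods surveyed in~\cite{Nino}.

\section{Network Model}
We recall the model of~\cite{LZ}. There are $N$ independent components, each healthy or abnormal, and $K<N$ of them are probed in each slot. An abnormal component costs $c>0$ per slot and stays abnormal until it is probed. Attacks are described by a sequence
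\[
0=p(0)\le p(1)\le p(2)\le\cdots\le1 .
\]
A component last probed $t$ slots ago is abnormal with probability $p(t)$ if it was then found healthy. If it was found abnormal, the repair makes it healthy in the following slot, and the probability is $p(t-1)$. A probe erases all other dependence on the past.

The network is \emph{homogeneous} if all components share $p$ and $c$. Statements about a single component do not need homogeneity. We take $c=1$, since costs and indices scale linearly with $c$.

\section{RMAB Formulation}

\subsection{Ages as Arm States}
If a component was last seen $t\ge1$ slots ago in state $i$ ($0$ for healthy, $1$ for abnormal), its \emph{age} is $a=t-i$. Its expected cost in the current slot is $p(a)$, and its next age is
\[
\begin{cases}
a+1 & \text{if it is not probed},\\
0 & \text{with probability } p(a), \text{ if probed},\\
1 & \text{with probability } 1-p(a), \text{ if probed}.
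\end{cases}
\]
Given the history and the action, these transitions are independent across components. The vector of ages $x\in\{0,1,\dots\}^N$ is therefore the state of a Markov decision process.

\subsection{The Optimality Equations}
Consider a homogeneous network. For a set $A$ of $K$ components and a function $V$ of the ages, put
\[
Q_AV(x)=\sum_{n=1}^N p(x_n)+\mathbb{E}\,V(x'),
\]
where $x'$ is the next state when $A$ is probed at $x$. Let $J_T^\pi(x)$ be the expected cost of a policy $\pi$ over $T$ slots, and let $V_T(x)$ be its minimum over all policies, including randomized and history-dependent ones. By dynamic programming \cite[Ch.~4]{Puterman},
\begin{equation}\label{eq:dp}
V_0=0,\qquad V_{T+1}=\min_{|A|=K}Q_AV_T ,
\end{equation}
and a policy that always chooses a minimizing set is optimal. Each $V_T$ is symmetric in its arguments.

The \emph{strong average-reward criterion} of~\cite{LZ}, written in terms of costs, asks for the least long-run average cost $\gamma$ and also for the least transient cost $J_T^\pi(x)-T\gamma$, as $T\to\infty$, from every $x$. Its optimality equation is
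\begin{equation}\label{eq:acoe}
\gamma+H=\min_{|A|=K}Q_AH .
\end{equation}

\subsection{Definition of Whittle Index Policy}
Take one component, and pay a subsidy $\lambda$ in each slot in which it is not probed. The average reward $g$ and the bounded transient reward $f$ satisfy
\begin{multline}\label{eq:single}
g+f(a)=-p(a)+\max\{\lambda+f(a+1),\\
p(a)f(0)+(1-p(a))f(1)\}.
\end{multline}
The \emph{passive set} $\mathcal P(\lambda)$ consists of the ages at which the first term attains the maximum. The problem is \emph{indexable} if $\mathcal P(\lambda)$ grows from the empty set to the set of all ages as $\lambda$ runs from $-\infty$ to $\infty$. The \emph{Whittle index} of age $a$ is then $\inf\{\lambda:a\in\mathcal P(\lambda)\}$.

Whittle index policy probes $K$ components of largest index. We resolve ties in favor of larger age. Section~\ref{sec:ties} shows that this convention is immaterial in the setting of the proof in~\cite{LZ}, and that some convention is needed outside it.

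\section{Indexability and the Whittle Index}
Define
\[
\ell(a)=1+p(a+1)-p(a),\qquad s(a)=\frac{p(a+1)}{\ell(a)} .
\]
Then $1\le\ell\le2$ and $0\le s\le1$. The ratio $s$ is nondecreasing, because $s(a+1)-s(a)$ has the sign of
\begin{multline}\label{eq:s}
p(a+2)(1-p(a))-p(a+1)(1-p(a+1))\\
\ge p(a+1)\,(p(a+1)-p(a))\ge0 .
\end{multline}

\begin{theorem}\label{thm:index}
The problem is indexable, with Whittle index
\[
W(a)=s(a)\,(a+p(a))-\sum_{k=1}^a p(k).
\]
The index is nondecreasing in $a$, and $W(a+1)>W(a)$ whenever $p(a+1)>p(a)$.
\end{theorem}

\begin{IEEEproof}
Put
\[
\Phi_a(\eta)=\sum_{k<a}\ell(k)(\eta-s(k))=\eta\,(a+p(a))-\sum_{k=1}^ap(k).
\]
For $a\ge1$ this is strictly increasing in $\eta$. Since $W(a)=\Phi_a(s(a))=\Phi_{a+1}(s(a))$, the monotonicity claims follow from~\eqref{eq:s}. Also $W(0)=0$. We show that \eqref{eq:single} has a bounded solution, and that every bounded solution gives $\mathcal P(\lambda)=\{a:W(a)\le\lambda\}$.

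Given a bounded solution, let $\eta=f(0)-f(1)$ and
\[
u(a)=\lambda+f(a+1)-f(1)-\eta p(a),
\]
so that $a$ is passive exactly when $u(a)\ge0$. With $z^+=\max\{z,0\}$, equation~\eqref{eq:single} reads
\begin{equation}\label{eq:f}
g+f(a)-f(1)=u(a)^+-(1-\eta)p(a).
\end{equation}
At $a=0$ it gives $g=\lambda^+-\eta$. Using it at $a+1$ in the definition of $u(a)$, we get
\begin{equation}\label{eq:u}
u(0)=\lambda,\qquad u(a)=d(a)+u(a+1)^+,
\end{equation}
where $d(a)=\min\{\lambda,0\}+\ell(a)(\eta-s(a))$. If $d(k)\le-\varepsilon<0$ for all $k\ge a$, then $u(a)<0$. Otherwise \eqref{eq:u} would force $u(k+1)\ge u(k)+\varepsilon$ for all $k\ge a$, and $u$ would be unbounded.

If $\lambda<0$, then \eqref{eq:u} at $a=0$ gives $\eta\le s(0)$. Thus $d\le\lambda$ everywhere and no age is passive, as claimed.

If $\lambda\ge0$, let $m\le\infty$ be the first age with $s(m)>\eta$. Ages $a<m$ are passive, because $u(a)\ge d(a)\ge0$. Ages $a\ge m$ are not, because $d\le\eta-s(m)<0$ there. In particular $m\ge1$. Summing \eqref{eq:u} gives $\lambda=\Phi_a(\eta)+u(a)^+$ for finite $a\le m$. Hence $\lambda\ge\Phi_a(s(a))=W(a)$ for $a<m$, and $\lambda=\Phi_m(\eta)<W(m)$ if $m<\infty$. The passive set is again as claimed.

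For existence, we reverse these steps. If $\lambda<0$, take $\eta=s(0)$ and $u=d$. If $\lambda\ge0$, let $m\le\infty$ be the first age with $W(m)>\lambda$. For finite $m$, choose $\eta\in[s(m-1),s(m))$ with $\Phi_m(\eta)=\lambda$. For $m=\infty$, choose $\eta=\lim_b s(b)$, and note that $\Phi_a(s(b))\le W(b)\le\lambda$ for $b\ge a$. In both cases $0\le\Phi_a(\eta)\le\lambda$ for $a<m$. Take $u(a)=\lambda-\Phi_a(\eta)$ for $a<m$, and $u(a)=d(a)<0$ for $a\ge m$. In every case $u$ is a bounded solution of~\eqref{eq:u}. Now set $g=\lambda^+-\eta$ and $f(a)=u(a)^+-(1-\eta)p(a)-g$. Then $f(0)=\eta$, and \eqref{eq:u} says that $u(a)=\lambda+f(a+1)-\eta p(a)$. This gives $f(1)=0$, so \eqref{eq:f}, and with it \eqref{eq:single}, holds.
\end{IEEEproof}

With $a=t-i$, this is the formula of \cite[Theorem~2]{LZ}. It is proved there under condition C1, that $p(a+1)-p(a)$ is strictly decreasing. That condition makes $p$ strictly increasing, so Theorem~\ref{thm:index} also recovers strict indexability: distinct ages have distinct indices.

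\section{Optimality in Homogeneous Networks}
Since $W$ is nondecreasing, in a homogeneous network Whittle index policy probes $K$ oldest components. It can be run without knowing $p$ or $c$. Keep the components in a queue, oldest first, probe the first $K$, and send them to the back, with those found abnormal placed last.

\begin{theorem}[Liu and Zhao]\label{thm:opt}
In a homogeneous network, Whittle index policy has the least expected total cost for every horizon $T\ge1$ and every initial state. It is also optimal under the strong average-reward criterion.
\end{theorem}

\begin{IEEEproof}
We begin with a two-sided bound on the cost of aging. Let $e_n$ be the $n$th unit vector.

\begin{lemma}\label{lem:key}
For all $T$, $x$ and $n$,
\begin{equation}\label{eq:key}
0\le V_T(x+e_n)-V_T(x)\le1-p(x_n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
This is clear for $T=0$. Assume it for $T$, and fix $x$, $n$ and a probing set $A$. Write $a=x_n$ and $\delta=p(a+1)-p(a)$. Let $v(b)$ be the expectation of $V_T$ when coordinate $n$ equals $b$ and the other coordinates are the next ages of the other components. Their law does not depend on $x_n$. By the induction hypothesis, $0\le v(b+1)-v(b)\le1-p(b)$. The difference $Q_AV_T(x+e_n)-Q_AV_T(x)$ equals
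\begin{align*}
\delta+v(a+2)-v(a+1)&\in[\delta,\,1-p(a)] &&\text{if } n\notin A,\\
\delta\,\bigl(1-(v(1)-v(0))\bigr)&\in[0,\,\delta] &&\text{if } n\in A.
\end{align*}
Both intervals lie in $[0,1-p(a)]$. So for every $A$,
\[
Q_AV_T(x)\le Q_AV_T(x+e_n)\le Q_AV_T(x)+1-p(a).
\]
Taking the minimum over $A$ gives \eqref{eq:key} for $T+1$.
\end{IEEEproof}

Now suppose that $i\in A$, $j\notin A$ and $x_j\ge x_i$. Let $B$ be $A$ with $i$ replaced by $j$. The two actions have the same current cost and act identically on the other components. With $U$ uniform on $[0,1]$ and independent of those components, the next ages of the pair can be realized as
\begin{align*}
(x_i',x_j')&=(\mathbf 1\{U>p(x_i)\},\ x_j+1) &&\text{under } A,\\
(x_j',x_i')&=(\mathbf 1\{U>p(x_j)\},\ x_i+1) &&\text{under } B.
\end{align*}
The second pair is coordinatewise at most the first. Since $V_T$ is symmetric, and nondecreasing by Lemma~\ref{lem:key}, we get $Q_BV_T(x)\le Q_AV_T(x)$.

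Any set of $K$ oldest components can be reached from any $A$ by such exchanges. It therefore attains the minimum in~\eqref{eq:dp} for every $T$, which proves the first claim.

Thus a single policy $\pi^*$ satisfies $J_T^{\pi^*}(x)\le J_T^\pi(x)$ for all $T$, $x$ and $\pi$. Dividing by $T$ shows that it has the least average cost $\gamma$. Subtracting $T\gamma$ shows that it has the least transient cost, whether this is taken as an upper, lower or Ces\`aro limit.
\end{IEEEproof}

Lemma~\ref{lem:key} also supplies a solution of the average-cost optimality equation.

\begin{corollary}
Equation~\eqref{eq:acoe} has a solution in which $\gamma$ is the least average cost and Whittle index policy attains the minimum at every state.
\end{corollary}

\begin{IEEEproof}
Let $H_M=\frac1M\sum_{T<M}(V_T-V_T(0))$. Averaging $V_{T+1}\le Q_AV_T$ over $T<M$ gives
\[
V_M/M+H_M\le Q_AH_M ,
\]
with equality when $A$ consists of $K$ oldest components. By Lemma~\ref{lem:key}, both $H_M(x)$ and $V_M(x)-V_M(0)$ lie in $[0,\sum_nx_n]$, and clearly $0\le V_M/M\le N$. Along a diagonal subsequence, $H_M$ converges pointwise to some $H$ and $V_M/M$ to a constant $\gamma$. Each $Q_A$ involves a finite sum, so the limit satisfies~\eqref{eq:acoe} with the stated minimizers.

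Under the policy, a component of positive age is probed within $N$ slots, since every component probed before it becomes strictly younger than it. The ages thus stay bounded from any initial state, and iterating \eqref{eq:acoe} gives $V_T(x)=T\gamma+O(1)$.
\end{IEEEproof}

\section{An Example on Ties}\label{sec:ties}
The optimality proof in~\cite{LZ} updates probabilities by the map $p(a)\mapsto p(a+1)$. This map is well defined exactly when $p$ increases strictly up to some age $a_0\le\infty$ and is constant from then on. In that case all ages $a\ge a_0$ have the same costs and transitions, and can be merged into one state. By Theorem~\ref{thm:index}, the remaining states have distinct indices. Theorem~\ref{thm:opt} then holds with \emph{arbitrary} tie-breaking.

For other sequences the rule matters. Let $N=3$ and $K=1$, with $p(a)=0$ for $a\le3$ and $p(a)=1$ for $a\ge4$. At $x=(1,2,2)$ all three indices are $0$. Probing the youngest component leads to $(1,3,3)$, and a cost of $1$ in the third slot is then unavoidable. Always probing an oldest component costs nothing.

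\section{Conclusion}
We have reproved the optimality of Whittle index policy for homogeneous intrusion detection from the single inequality~\eqref{eq:key}. Its lower half justifies the exchange. Its upper half shows that the better restart after a repair never outweighs the cost of the abnormal slot that preceded it. Indexability and the index formula follow from the monotonicity of the ratio $s$, with no condition on the attack process beyond the model itself.

\begin{thebibliography}{10}
\bibitem{LZ} K.~Liu and Q.~Zhao, ``Dynamic intrusion detection in resource-constrained cyber networks,'' arXiv:1112.0101, 2011.
\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{LWZ} K.~Liu, R.~Weber, and Q.~Zhao, ``Indexability and Whittle index for restless bandit problems involving reset processes,'' in \emph{Proc. IEEE CDC-ECC}, 2011, pp.~7690--7696.
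\bibitem{Koole} G.~Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stoch. Syst.}, vol.~1, no.~1, 2006.
\bibitem{Ahmad} S.~H.~A. Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and B.~Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' arXiv:0811.0637, 2008.
\bibitem{GK} A.~Ganesaraman and V.~Kulkarni, ``Data driven block replacement scheduling,'' arXiv:2607.15229, 2026.
\bibitem{SUK} Y.~Sun, E.~Uysal-Biyikoglu, and S.~Kompella, ``Age-optimal updates of multiple information flows,'' arXiv:1801.02394, 2018.
\bibitem{TM} V.~Tripathi and E.~Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.
\bibitem{Nino} J.~Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045, 2026.
\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
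\end{thebibliography}

\end{document}
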